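# On the constant of proportionality in deterministic algorithms for ε-approximations and ε-nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a set system on $n$ points given by a subsystem oracle of dimension $d$, Chazelle and Matoušek compute a small $(1/r)$-approximation deterministically in time $O(d)^{3d}r^{2d}\log^d(dr)\,n$. We ask for the best possible coefficient of $n$ in this oracle model. For fixed $d$, $r\ge4$ and $n\to\infty$, we show that it is $\Theta(r^d)$, both for approximations and for nets. For nets with $r\ge\max(4,d^2)$ we also determine the dependence on $d$: the coefficient is $\Theta(dr)^d$. The algorithms attaining these bounds have an additive cost that is independent of $n$ but doubly exponential in $(dr)^{O(d)}$. A further algorithm has no such cost, and computes an approximation in time $O(r^d(\log r)^{O(d^2)}n)$ for fixed $d$ and all $n$.

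**Keywords:** Computational geometry, derandomization, ε-approximation, ε-net, shatter function, lower bound

## 1 Introduction

This paper is about the *deterministic sampling problem*: given a set system $(X,\mathcal R)$ on $n$ points and a parameter $r$, find a small subset of $X$ in which every set of $\mathcal R$ has the correct density up to an error of $1/r$ (a $(1/r)$-*approximation*), or which meets every set of density above $1/r$ (a $(1/r)$-*net*). The system is accessible only through a *subsystem oracle of dimension* $d$. This oracle lists the $O(m)^d$ subsets that $\mathcal R$ induces on any $m$ given points, at a cost of $O(m)^{d+1}$. All other work is done on a real RAM. A random sample solves the problem with high probability and never consults the oracle, so the oracle calls measure the price of determinism.

Matoušek [Mat95a] showed that for fixed $d$ and $r$ the problem can be solved in time linear in $n$. Chazelle and Matoušek [CM96] simplified his algorithm and bounded the constant of proportionality by $O(d)^{3d}r^{2d}\log^d(dr)$. For nets, Brönnimann, Chazelle and Matoušek [BCM99] improved this to $O(d)^{3d}r^d\log^d(dr)$. As far as we know, these are still the best bounds for general set systems; see the survey [MV17] and the recent application in [BCM26]. Faster methods are known for particular geometric systems [Mat92], [Cha18], or with randomization [CM22].

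The general algorithms cut $X$ into blocks, and then repeatedly halve blocks and merge them. The exponent $2d$ arises because each block is halved on its own with error $1/r$, which is done with blocks of about $r^2$ points. Better colorings cannot help much, since in the worst case such a block needs about $r^{2-2/(d+1)}$ points (see [MWW93]). It does not seem to have been asked whether this cost belongs to the problem or to the method. What is the smallest possible constant of proportionality?

We prove the following, for outputs of the same size as in [CM96].

- For $r\ge4$, any deterministic algorithm that outputs a net or an approximation with at most $n/2$ points needs time $\Omega(dr)^d\,n$ (Theorem 2.4).
- For $r\ge2$, an approximation, and hence also a net, can be found in time $O(d^2r)^d\,n+f(d,r)$ (Theorem 4.3).
- For $r\ge\max(2,d^2)$, a net can be found in time $O(dr)^d\,n+f(d,r)$ (Theorem 4.4).

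So for fixed $d$ the answer is $\Theta(r^d)$, with no logarithmic factor, and approximations are no more expensive than nets. The term $f(d,r)$ is doubly exponential in $(dr)^{O(d)}$, and it is negligible only for very large $n$. We therefore also give an algorithm without it, which computes an approximation in time $O(r^d(\log r)^{O(d^2)}n)$ for fixed $d$ and all $n$ (Theorem 5.4).

The lower bound is a short adversary argument, and the work lies in matching it. We can afford only a constant number of oracle calls per point, on blocks of size proportional to $r$. Such blocks are too small to be halved one at a time. We show that the answers on the blocks of *two* suitable partitions nevertheless suffice to divide $X$ into arbitrarily large cells, on which every set of $\mathcal R$ is almost homogeneous on average.

Section 2 contains the definitions and the lower bound. Section 3 constructs the cells, and Section 4 uses them for sampling. The algorithm of Section 5 is independent of these two sections.

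Constants hidden by $O()$, $\Omega()$ and $\Theta()$ in the sections below are absolute, while those hidden by $O_d()$ may depend on $d$. Logarithms are binary.

## 2 Subsystem oracles and their cost

The *trace* of a set $R$ on $A\subseteq X$ is $R\cap A$, and $\mathcal R|_A$ denotes the collection of distinct traces of the sets of $\mathcal R$. For nonempty $Y\subseteq X$, put $\mu_Y(R)=|R\cap Y|/|Y|$. A nonempty set $A\subseteq Y$ is an *$\varepsilon$-approximation for $Y$* if $|\mu_A(R)-\mu_Y(R)|\le\varepsilon$ for all $R\in\mathcal R$. A set $S\subseteq Y$ is an *$\varepsilon$-net for $Y$* if it meets every $R\in\mathcal R$ with $\mu_Y(R)>\varepsilon$. When $Y$ is not mentioned, it is $X$.

We use three elementary facts. Errors add up when we take an approximation of an approximation. If $Y$ is divided into parts of equal size, then a union of equal-sized $\varepsilon$-approximations for the parts is an $\varepsilon$-approximation for $Y$. Finally, deleting $z<n$ points of $X$ leaves a $(z/n)$-approximation.

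Fix an integer $c\ge5$, regarded as an absolute constant.

**Definition 2.1** *The system $(X,\mathcal R)$ has a* subsystem oracle of dimension $d$ *if $|\mathcal R|_A|\le(c|A|)^d$ for every nonempty $A\subseteq X$, and an oracle is available that lists $\mathcal R|_A$, each trace as a list of points. A call on $A$ is charged $(c|A|)^{d+1}$ units of time.*

An algorithm is given $n$, $d$ and $r$, and it learns about $\mathcal R$ only from the oracle. An answer can be converted into an incidence matrix within the order of the time charged for it. We quote two results.

**Lemma 2.2** ([CM96]) *For an explicitly given system of $M$ sets on an even number $m$ of points, an $O(\sqrt{\log(2M)/m})$-approximation with exactly $m/2$ points can be found deterministically in time $O(mM)$.*

**Theorem 2.3** ([CM96]) *Given a subsystem oracle of dimension $d$ and $r\ge2$, a $(1/r)$-approximation of size $O(dr^2\log(dr))$ and a $(1/r)$-net of size $O(dr\log(dr))$ can be found deterministically in time $O(d)^{3d}r^{2d}\log^d(dr)\,n$.*

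Every $(1/r)$-approximation is a $(1/r)$-net, so it is enough to prove the lower bound for nets. We use the deletion argument for independent sets in hypergraphs [Spe72].

**Theorem 2.4** *Let $d\ge1$ and $r\ge4$. Suppose that a deterministic algorithm outputs a $(1/r)$-net with at most $n/2$ points for every $n$-point system with a subsystem oracle of dimension $d$. Then on some input its calls $A_1,A_2,\ldots$ satisfy*

$$\sum_j\binom{|A_j|}{d+1}\ \ge\ \Big(\frac r4\Big)^d\,\frac n4 ,$$

*and the time charged for them is at least $(dr/11)^d\,n/2$.*

**Proof:** Let $\mathcal R_0$ consist of all sets of at most $d$ points and of their complements. Even after one arbitrary set is added to it, this system has at most $2(m+1)^d+1\le(5m)^d$ traces on $m\ge1$ points. Let the oracle list traces in lexicographic order. Run the algorithm on $\mathcal R_0$, let $S$ be its output, and let $E$ be the collection of all $(d+1)$-point sets contained in some $A_j$.

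Suppose that $|E|<(r/4)^dn/4$. Choose each point of $X\setminus S$ independently with probability $4/r$. The expected number of chosen points is at least $2n/r$. The expected number of members of $E$ that are chosen entirely is less than $n/r$. Deleting a point from each such member, we obtain a set $I\subseteq X\setminus S$ with $|I|>n/r$ that contains no member of $E$.

Every $I\cap A_j$ has at most $d$ points, so it is already a trace of $\mathcal R_0$. On the input $\mathcal R_0\cup\{I\}$ the algorithm therefore receives the same answers and outputs $S$, which misses $I$. This contradiction proves the displayed inequality. The time bound follows from $m^{d+1}\ge(d+1)!\binom m{d+1}$ and $(d+1)!\ge2(d/e)^d$. □

**Remark.** On $m\ge d+1$ points, the traces of $\mathcal R_0$ have total length at least $(m-d)\binom md\ge\binom m{d+1}$. Hence just writing down the answers takes time $\Omega(r)^dn$, however the oracle is implemented or charged.

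## 3 Partitioning into almost homogeneous cells

For a set $R$ and a partition $\Pi$ of a finite set, define

$$h(R,\Pi)=\sum_{C\in\Pi}\log\binom{|C|}{|R\cap C|}.$$

This is small when $R$ nearly contains or nearly misses most of the classes. Refining $\Pi$ cannot increase $h(R,\Pi)$, because $\binom ai\binom bj\le\binom{a+b}{i+j}$.

The next lemma is our main tool. It assumes nothing about the system except a bound on the number of traces on a few small blocks.

**Lemma 3.1** *Let $s,M$ be positive integers, let $t=2sM+1$, and let $Y$ be a set of $N$ points, where $s$ divides $N$. There are two partitions $\mathcal P_1,\mathcal P_2$ of $Y$ into blocks of $s$ points with the following property. For every system $\mathcal F$ on $Y$ that has at most $M$ traces on each block of $\mathcal P_1$ and of $\mathcal P_2$, there is a partition $\Pi$ of $Y$ into at most $2^t$ classes such that*

$$h(R,\Pi)\le(2\log M+1)\frac Ns\qquad\text{for all }R\in\mathcal F .$$

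**Proof:** Put $q=N/s$ and choose $\mathcal P_1$ arbitrarily. Call a sequence $\mathbf R=(R_1,\ldots,R_t)$ of subsets of $Y$ *simple* if its members have at most $M$ distinct traces on each block of $\mathcal P_1$. On one block, a simple sequence is specified by a list of $M$ subsets and by $t$ positions in this list. So the number of simple sequences is at most

$$W=\big(2^{sM}M^t\big)^q .$$

A sequence of sets divides $Y$ into *atoms*, two points being in the same atom if they lie in the same members of the sequence. The orbit of $\mathbf R$ under the permutations of $Y$ has size $\nu(\mathbf R)=N!/\prod_C|C|!$, where $C$ runs over the atoms. Call $\mathbf R$ *large* if $\nu(\mathbf R)>(2M^2)^{tq}$.

Let $\sigma$ be a uniformly random permutation of $Y$. Then $\sigma^{-1}(\mathbf R)$ is uniformly distributed in the orbit of $\mathbf R$, so it is simple with probability at most $W/\nu(\mathbf R)$. The expected number of large sequences $\mathbf R$ such that both $\mathbf R$ and $\sigma^{-1}(\mathbf R)$ are simple is thus at most

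$$\frac{W^2}{(2M^2)^{tq}}=2^{(2sM-t)q}<1 .$$

Fix a $\sigma$ for which there is no such sequence, and put $\mathcal P_2=\sigma(\mathcal P_1)$.

Now let $\mathcal F$ be given. We select sets $R_1,R_2,\ldots$ from $\mathcal F$ greedily. Let $\Pi_i$ be the partition into the atoms of $R_1,\ldots,R_i$, with $\Pi_0=\{Y\}$. If $\Pi_{i-1}$ does not satisfy the required inequality, choose $R_i\in\mathcal F$ with $h(R_i,\Pi_{i-1})>(2\log M+1)q$. Since

$$\nu(R_1,\ldots,R_i)=\nu(R_1,\ldots,R_{i-1})\cdot2^{h(R_i,\Pi_{i-1})},$$

$t$ such steps would produce a large sequence $\mathbf R$. By the assumption on $\mathcal F$, both $\mathbf R$ and $\sigma^{-1}(\mathbf R)$ would be simple, which is impossible. So some $\Pi_i$ with $i<t$ is as required. □

**Remark.** One partition would not suffice, as the system of all unions of its blocks shows. The first moment computation above is of the kind behind the entropy inequalities for random regular graphs of Bowen [Bow10] and of Backhausz and Szegedy [BS18]. The greedy refinement is an entropy increment argument as in Tao [Tao06]. The sets whose traces belong to prescribed lists form a nonlinear Tanner code, and a related use of regularity for expander codes appears in [ST25]. When the shatter function is polynomial, the mere existence of almost homogeneous cells follows from spanning paths of low crossing number [CW89]. What matters here is that such cells are determined by the traces on the blocks.

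We now make the lemma algorithmic. For powers of two $s,m\ge2$, put

$$M=(cs)^d,\qquad t=2sM+1,\qquad N(s,m)=2^t sm .$$

Note that $N(s,m)$ is a power of two.

**Proposition 3.2** *Let $N=N(s,m)$. There is a table, depending only on $d,s,m$ and computable in time $2^{O(N^2)}$, with which the following can be done for any system with a subsystem oracle of dimension $d$. Given $Y\subseteq X$ of size divisible by $N$, we can compute in time $O(s)^d|Y|$ a partition $\Pi$ of $Y$ into cells of exactly $m$ points, such that*

$$h(R,\Pi)\le(2\log M+2)\frac{|Y|}s\qquad\text{for all }R\in\mathcal R. \tag{1}$$

**Proof:** We first build the table. Find a permutation $\sigma$ of $\{1,\ldots,N\}$ as in the proof of Lemma 3.1 by exhaustive search. A *key* assigns to each of the $2N/s$ blocks a list of at most $M$ subsets of that block. It is written as a string of $O(MN)$ symbols, and there are $2^{O(MN)}$ keys.

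For each key, let $\mathcal F$ consist of all subsets of $\{1,\ldots,N\}$ whose trace on every block is in the list of that block. Find the partition of Lemma 3.1 for $\mathcal F$ by the greedy procedure, inspecting all $2^N$ subsets in each step. Cut each class into cells of $m$ points and a remainder of fewer than $m$ points. Then pool the remainders and cut the pool into cells of $m$ points, which is possible because $m$ divides $N$.

For $R\in\mathcal F$, the cells of the first kind contribute at most $(2\log M+1)N/s$ to $h$, by monotonicity under refinement. The pool has at most $2^tm=N/s$ points, so its cells contribute at most $N/s$. Store these partitions in a trie indexed by the keys. Since $t,M\le N$, all this takes time $2^{O(N^2)}$.

Given $Y$, split it into chunks of $N$ points and identify each chunk with $\{1,\ldots,N\}$. In each chunk, call the oracle on the $2N/s$ blocks. The answers form a key, and we look up its partition. This takes time $O(s)^dN$ per chunk. The trace of any $R\in\mathcal R$ on the chunk belongs to the system $\mathcal F$ of that key, and summing over the chunks gives (1). □

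## 4 Attaining the lower bound

We first show that a set can be halved with error $O(d/s)$ using oracle calls on only $s$ points at a time.

**Lemma 4.1** *Let $s\ge d^2$ be a power of two exceeding a suitable absolute constant, and let $|Y|$ be divisible by $N(s,s)$. Given the table of Proposition 3.2 for $m=s$, we can find in time $O(s)^d|Y|$ an $O(d/s)$-approximation for $Y$ with exactly $|Y|/2$ points.*

**Proof:** Compute the partition $\Pi$ of Proposition 3.2 with $m=s$. Call the oracle on each cell $C$ and choose a half $\bar C$ of it by Lemma 2.2. Let $\bar Y$ be the union of these halves. The time is $O(s)^d|Y|$.

Fix $R\in\mathcal R$ and a cell $C$. Put $j=|R\cap C|$ and $e_C=\big|\,2|R\cap\bar C|-j\,\big|$. By Lemma 2.2 and $d\le\sqrt s$, we have $e_C=O(\sqrt{ds\log s})=O(s^{3/4}\sqrt{\log s})$. Thus $e_C\le\Delta=\lfloor s^{4/5}\rfloor\le s/2$ for large $s$. Also $e_C\le\min(j,s-j)$, simply because $\bar C$ is a half of $C$. Hence, if $e_C>0$,

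$$\binom sj\ge\binom s{e_C}\ge\Big(\frac s{e_C}\Big)^{e_C}\ge s^{e_C/5}.$$

So $e_C\le5\log\binom sj/\log s$ in all cases. By (1),

$$|\mu_{\bar Y}(R)-\mu_Y(R)|\le\frac1{|Y|}\sum_Ce_C\le\frac{5\,(2d\log(cs)+2)}{s\log s}=O(d/s).\qquad\square$$

From now on, $f(d,r)$ stands for a quantity of the form $2^{2^{(dr)^{O(d)}}}$. As in [CM96], we iterate the halving and increase the precision as the set shrinks.

**Lemma 4.2** *Let $r\ge2$, $1\le\rho\le8r$ and $J=\lceil4d\log(dr)\rceil$. There is a power of two $Z\le2^{(dr)^{O(d)}}$ such that, after a preprocessing that takes time $f(d,r)$ and is independent of the set system, the following can be done. For any $Y\subseteq X$ of size divisible by $Z$, we can find in time $O(d^2\rho)^d|Y|$ a $(1/\rho)$-approximation for $Y$ with exactly $|Y|/2^J$ points.*

**Proof:** Let $K$ be a large absolute constant. For $0\le i<J$, let $s_i$ be the least power of two that is at least $Kd^2\rho\,2^{i/(2d)}$. All the $s_i$ are $(dr)^{O(1)}$, so their tables can be built in time $f(d,r)$. Put $Z=2^JN(s_{J-1},s_{J-1})$, and apply Lemma 4.1 successively with $s_0,\ldots,s_{J-1}$. The choice of $Z$ ensures the required divisibility in every step.

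Since $\sum_{i\ge0}2^{-i/(2d)}\le4d$, the total error is $\sum_iO(d/s_i)=O(1/(K\rho))$. This is at most $1/\rho$ for large $K$. The total time is

$$\sum_iO(s_i)^d\,2^{-i}|Y|=O(d^2\rho)^d\,|Y|\sum_i2^{-i/2}=O(d^2\rho)^d\,|Y|.\qquad\square$$

We have $2^J\ge(dr)^{4d}$. Therefore, on a set of at most $n/2^J$ points, the algorithm of Theorem 2.3 with parameter $O(r)$ takes time only $O(1)^dn$.

**Theorem 4.3** *Let $(X,\mathcal R)$ have a subsystem oracle of dimension $d$, and let $r\ge2$. A $(1/r)$-approximation of size $O(dr^2\log(dr))$ and a $(1/r)$-net of size $O(dr\log(dr))$ can be computed deterministically in time*

$$O(d^2r)^d\,n+f(d,r).$$

**Proof:** Take $Z$ from Lemma 4.2 with $\rho=3r$. If $n<3rZ$, we use Theorem 2.3 directly, and its running time is bounded by $f(d,r)$. Otherwise delete fewer than $Z$ points to make the size divisible by $Z$, and apply Lemma 4.2. Each of these two steps has error at most $1/(3r)$. Finally, compute a $(1/(3r))$-approximation and a $(1/(3r))$-net for the resulting set by Theorem 2.3. □

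The extra factor of $d$ in the base comes from adding up the errors of successive halvings. For nets it can be avoided. We discard the cells in which a set is sparse, and in the remaining cells a much cruder sample is enough. A similar two-stage idea is used by Simon [Sim15] to reduce a logarithmic factor in PAC learning.

**Theorem 4.4** *Let $(X,\mathcal R)$ have a subsystem oracle of dimension $d$, and let $r\ge\max(2,d^2)$. A $(1/r)$-net of size $O(dr\log(dr))$ can be computed deterministically in time*

$$O(dr)^d\,n+f(d,r).$$

**Proof:** Put $\rho=4\sqrt r$, and let $m$ be the number $Z$ of Lemma 4.2 for this $\rho$. Let $s$ be the least power of two that is at least $Kdr$, for a large absolute constant $K$. Then $N=N(s,m)\le2^{(dr)^{O(d)}}$, so all the tables take time $f(d,r)$. If $n<2rN$, we use Theorem 2.3.

Otherwise delete fewer than $N$ points to get a set $Y$ of size divisible by $N$. Partition $Y$ into cells of $m$ points by Proposition 3.2. Apply Lemma 4.2 to every cell, and let $Y'$ be the union of the resulting samples. Output a $(1/(8r))$-net for $Y'$, computed by Theorem 2.3. Since $d^2\rho\le4dr$, these steps take time $O(dr)^dn$.

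Let $R\in\mathcal R$ have more than $n/r$ points, so that $|R\cap Y|>|Y|/(2r)$. Call a cell $C$ *light* if $\mu_C(R)\le2/\rho$. If a light cell contains $j\ge1$ points of $R$, then

$$\log\binom mj\ge j\log\frac mj\ge j\log(2\sqrt r)=\frac j2\log(4r).$$

As $s\le2Kr^{3/2}$, we have $\log(cs)=O(\log K\cdot\log(4r))$. By (1), the number of points of $R$ in light cells is at most

$$\frac{2\,(2d\log(cs)+2)}{s\log(4r)}\,|Y|=O\Big(\frac{\log K}K\Big)\frac{|Y|}r\le\frac{|Y|}{4r}.$$

So the other cells contain more than $|Y|/(4r)$ points of $R$. In the sample of such a cell $C$, the density of $R$ is at least $\mu_C(R)-1/\rho\ge\mu_C(R)/2$. All samples have the same size, and therefore $\mu_{Y'}(R)>1/(8r)$. Hence the output meets $R$. □

Together with Theorem 2.4, these theorems give the following.

**Corollary 4.5** *Let $r\ge4$, and consider the least coefficient of $n$, as $n\to\infty$, in the worst-case time of a deterministic algorithm that uses a subsystem oracle of dimension $d$ and outputs at most $n/2$ points. For $(1/r)$-approximations and for $(1/r)$-nets, this coefficient lies between $\Omega(dr)^d$ and $O(d^2r)^d$. In particular, it is of order $r^d$ for fixed $d$. For $(1/r)$-nets with $r\ge d^2$, it is $\Theta(dr)^d$.* □

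**Remark.** For $d\ge2$, approximations of size $O_d(r^{2-2/(d+1)})$ exist [Mat95b]. One can be found within the time bound of Theorem 4.3, by computing a $(1/(2r))$-approximation $A$ and then searching all subsets of $A$ for a smallest $(1/(2r))$-approximation for $A$.

## 5 Avoiding the additive term

In this section $d$ is fixed. To halve a set with error about $1/r$, it suffices to color evenly a small family that contains, for each $R\in\mathcal R$, a set within relative distance $1/r$ of $R$. Such families exist by the packing bound [Hau95]. We construct one from oracle calls on small blocks.

Write $\operatorname{dist}_Y(P,Q)=\mu_Y(P\triangle Q)$. We need a sample of a block whose distances control the distances in the whole block. Sampling for the system of all symmetric differences would square the number of sets and bring back the exponent $2d$. The next two lemmas avoid looking at pairs. The first uses multiplicative weights, in the spirit of the weighted majority algorithm [LW94].

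**Lemma 5.1** *Let a list of $M$ subsets of a $p$-point set $I$ be given by its incidence matrix, and let $\theta\ge\ell\ge\max(1,\ln M)$. In time $O(Mp)$ we can find $S\subseteq I$ with $|S|\le6\ell p/\theta$, such that any two sets of the list that agree on $S$ differ in at most $12\theta$ points.*

**Proof:** Put $\alpha=\theta/p$ and $\lambda=\ell/\theta\le1$. We scan the points of $I$ once, starting with $S=\emptyset$. The sets of the list are kept in classes according to their traces on the current $S$. Each set $P$ has a counter $z(P)$, initially $0$. Its *weight* is $(1+\lambda)^{z(P)}$ times the size of its class. The total weight $\Phi$ is initially $M^2$.

The current point $x$ divides each class into the sets that contain $x$ and those that do not. We call the smaller part the *minority* of the class, breaking ties arbitrarily. There are two cases.

- The minorities together have weight at least $\alpha\Phi$. We add $x$ to $S$. The class of every minority set shrinks to at most half its size, so $\Phi$ is multiplied by at most $1-\alpha/2$.
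- Otherwise we increase $z(P)$ by one for every minority set $P$. Then $\Phi$ is multiplied by at most $1+\lambda\alpha$.

Each point takes time $O(M)$. At the end, every $P$ satisfies

$$(1+\lambda)^{z(P)}\le\Phi\le M^2e^{-\alpha|S|/2}e^{\lambda\alpha p}\le e^{3\ell-\alpha|S|/2}.$$

Hence $|S|\le6\ell/\alpha=6\ell p/\theta$. Since $\ln(1+\lambda)\ge\lambda/2$, we also get $z(P)\le6\theta$.

Two sets $P,Q$ that agree on $S$ stay in the same class throughout. At each point where they differ, one of their counters increases. Thus $|P\triangle Q|\le12\theta$. □

**Lemma 5.2** *Let $a\le b$ be powers of two and $g=1+\log b$. Let $M$ subsets of a $b$-point set $B$ be given, and let $\ell\ge\max(1,\ln M)$. In time $O(Mbg)$ we can find $S\subseteq B$ with $|S|=a$, such that any two given sets $P,Q$ satisfy*

$$\operatorname{dist}_B(P,Q)\le72\,\ell g^2\Big(\operatorname{dist}_S(P,Q)+\frac1a\Big).$$

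**Proof:** Order $B$ and consider its dyadic intervals, which form a binary tree with $g$ levels. Apply Lemma 5.1 to the traces on each interval, with $\theta=6\ell gb/a$. The selected points number at most $g\cdot6\ell b/\theta=a$. Complete them arbitrarily to a set $S$ of $a$ points.

Let $D=P\triangle Q$. Call an interval *heavy* if it contains more than $12\theta$ points of $D$, and let $u$ be the number of heavy intervals. Each heavy interval contains a point of $D\cap S$, and each point lies in $g$ intervals. So $u\le g|D\cap S|$.

The parent of a heavy interval is heavy, and no single point is heavy. The maximal intervals that are not heavy therefore partition $B$ into $u+1$ parts. Hence $|D|\le12\theta(1+g|D\cap S|)$, and division by $b$ gives the claim. □

We apply this lemma on several levels. Each level multiplies distances by a polylogarithmic factor. We compensate by taking larger blocks on the higher levels, where there are far fewer points.

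**Proposition 5.3** *Let $\rho$ and $N=|Y|\ge2$ be powers of two. In time $O_d(\rho^dN(\log N)^{3d^2+3d+1})$ we can find an $\varepsilon$-approximation for $Y$ with exactly $N/2$ points, where*

$$\varepsilon=\frac1\rho+O\Big(\sqrt{\frac{d\log N}N}\Big).$$

**Proof:** Let $\ell=\lceil d\log(cN)\rceil$, and let $L$ be the least power of two that is at least $72\ell(1+\log N)^2$. Thus $L=O_d(\log^3N)$. Define the powers of two

$$k=2(2L)^d,\qquad a_i=\rho(2L)^{i+1},\qquad b_i=ka_i\qquad(i\ge0).$$

**Step 1: a tree of blocks.** Put $Y_0=Y$. As long as $|Y_i|>b_i$, divide $Y_i$ into blocks of $b_i$ points. Call the oracle on each block $B$, and apply Lemma 5.2 to $\mathcal R|_B$ to get a sample $S(B)$ of $a_i$ points. Let $Y_{i+1}$ be the union of these samples, so that $|Y_{i+1}|=|Y_i|/k$. For $i\ge1$, we form the blocks of $Y_i$ as unions of whole samples from level $i-1$.

At the first level $j$ with $|Y_j|\le b_j$, we make $Y_j$ a single block, the *root*, and call the oracle on it. A block $B'$ is a *child* of a block $B$ on the next level if $S(B')\subseteq B$. The leaves of this tree are the blocks of $Y_0$.

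Level $i$ takes time $O_d(|Y_i|\,b_i^d\log N)$, and $|Y_i|\,b_i^d=2^{-i}Nb_0^d$. Since $b_0=O_d(\rho L^{d+1})$, the total is within the claimed bound.

**Step 2: a covering family.** Let $\tau\in\mathcal R|_B$ and let $B'$ be a child of $B$. Some trace $\tau'\in\mathcal R|_{B'}$ agrees with $\tau$ on $S(B')$, because $\tau$ comes from a set of $\mathcal R$. We store a pointer from $\tau$ to one such $\tau'$. Using a trie of the traces on $S(B')$, all pointers are found in time linear in the total size of the incidence matrices.

Following the pointers from $\tau\in\mathcal R|_B$ selects a trace on every block below $B$. Let $P_B(\tau)$ be the union of the traces selected on the leaves. For a leaf, $P_B(\tau)=\tau$. We never write these sets down.

Fix $R\in\mathcal R$ and follow the pointers from its trace on the root. Let $P_i\subseteq Y_i$ be the union of the traces selected on level $i$, and put $\delta_i=\operatorname{dist}_{Y_i}(R,P_i)$. Then $\delta_j=0$, and $P_i\cap Y_{i+1}=P_{i+1}$ for $i<j$.

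On a block $B$ of level $i<j$, both $R\cap B$ and $P_i\cap B$ belong to $\mathcal R|_B$, so Lemma 5.2 applies to them. Averaging over the blocks gives $\delta_i\le L(\delta_{i+1}+1/a_i)$. Consequently

$$\operatorname{dist}_Y(R,P_0)=\delta_0\le\sum_{i<j}\frac{L^{i+1}}{a_i}\le\frac1\rho. \tag{2}$$

**Step 3: coloring.** Group the points of each leaf into pairs. We construct a coloring $\chi:Y\to\{-1,+1\}$ that gives opposite signs to the two points of every pair. For a set $P$, write $\chi(P)=\sum_{x\in P}\chi(x)$. Let $\eta$ be a power of two of order $\sqrt{d\log N/N}$. We may assume $\eta\le1/2$, since otherwise any half of $Y$ will do.

For $\tau\in\mathcal R|_B$ and $\xi\in\{-1,+1\}$, put

$$F_B(\tau,\xi)=\prod_u\big(1+\xi\eta\,\chi(P_B(\tau)\cap u)\big),$$

where $u$ runs over the pairs in the leaves of the subtree of $B$. The method of conditional expectations can be run on the tree by the following procedure.

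**Procedure** `Color`$(B,w)$. The argument $w$ gives nonnegative weights to the pairs $(\tau,\xi)$ with $\tau\in\mathcal R|_B$. The procedure colors the leaves of the subtree of $B$ and returns the values $F_B(\tau,\xi)$. It guarantees that $\sum wF_B\le\sum w$.

- If $B$ is a leaf, treat its pairs $u$ one by one. Coloring $u$ multiplies the current weight of $(\tau,\xi)$ by $1+\xi\eta\,\chi(\tau\cap u)$. This factor averages to $1$ over the two colorings of $u$. Choose a coloring that does not increase the total weight.
- Otherwise treat the children $B'$ one by one. Let $w'(\tau',\xi)$ be the sum of the current weights of all $(\tau,\xi)$ such that $\tau$ points to $\tau'$. Call `Color`$(B',w')$, and multiply each of these weights by $F_{B'}(\tau',\xi)$. By induction, the total weight does not increase.

In both cases $F_B$ is the product of the multipliers used. The total time is linear in the size of the incidence matrices and the number of pointers.

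Call the procedure on the root with all weights equal to $1$. Then every value of $F$ at the root is at most $2(cN)^d$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and there are $N/2$ pairs. Using both signs $\xi$, we find that the set $P_0$ of Step 2 satisfies

$$\eta|\chi(P_0)|-\eta^2N/2\le\ln\big(2(cN)^d\big).$$

So $|\chi(P_0)|=O(\sqrt{dN\log N})$. By (2), $|\chi(R\cap Y)|\le|\chi(P_0)|+N/\rho$.

The set $\bar Y=\chi^{-1}(+1)$ has $N/2$ points, and $\mu_{\bar Y}(R)-\mu_Y(R)=\chi(R\cap Y)/N$. Thus $\bar Y$ is the required approximation. □

**Theorem 5.4** *Let $(X,\mathcal R)$ have a subsystem oracle of dimension $d$. For every $n$ and every $r\ge2$, a $(1/r)$-approximation of size $O(dr^2\log(dr))$ can be computed deterministically in time*

$$O_d\big(r^d(\log r)^{3d^2+3d+1}\,n\big).$$

**Proof:** We may assume that $n$ is a power of two. Indeed, add fewer than $n$ dummy points that lie in no set, and add the original set $X$ to $\mathcal R$. The oracle extends to the new system with a larger constant $c$. If $A'$ is a $(1/(8r))$-approximation for the new system, then $A=A'\cap X$ has at least $|A'|/4$ points. Moreover, $\big||A\cap R|-\mu_X(R)|A|\big|\le|A'|/(4r)$ for every $R\in\mathcal R$. So $A$ is a $(1/r)$-approximation for the original system.

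Let $K$ be a large absolute constant. We halve the current set until its size is at most $Kdr^2\log(dr)$. In step $i=0,1,\ldots$, the current set has $n_i=n/2^i$ points. Let $\rho_i$ be the least power of two that is at least $Kdr\,2^{i/(2d)}$. Split the set into chunks of $\min(n_i,\rho_i^4)$ points, and halve each chunk by Proposition 5.3 with $\rho=\rho_i$. Since $\rho_i\ge d$, the error of the step is

$$O(1/\rho_i)+O\big(\sqrt{d\log n_i/n_i}\big).$$

The first terms sum to $O(1/(Kr))$. The second terms grow geometrically with $i$, and by the stopping rule they sum to $O(\sqrt{\log K/K}\,/r)$. For large $K$ the total error is at most $1/r$.

Step $i$ takes time $O_d\big(2^{-i/2}r^d(\log r+i)^{3d^2+3d+1}n\big)$, and summing over $i$ gives the theorem. □

Two gaps remain. For approximations, the factor depending on $d$ in the optimal coefficient is located only between $\Omega(d)^d$ and $O(d)^{2d}$. We also do not know whether time $O_d(r^dn)$ can be achieved for all $n$, without an additive term.

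## References

[BCM99] H. Brönnimann, B. Chazelle, and J. Matoušek. Product range spaces, sensitive sampling, and derandomization. *SIAM Journal on Computing*, 28(5):1552–1575, 1999.

[BCM26] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[Bow10] L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. *Groups, Geometry, and Dynamics*, 4:419–432, 2010.

[BS18] Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 53(3):389–416, 2018.

[Cha18] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Transactions on Algorithms*, 14(3), 2018.

[CM96] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21:579–597, 1996. Preliminary version: Report B 92–18, Free University of Berlin, 1992.

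[CM22] M. Csikós and N. H. Mustafa. Algorithms for discrepancy, matchings, and approximations: fast, simple, and practical. arXiv:2209.01147, 2022.

[CW89] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory Ser. A*, 69:217–232, 1995.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[Mat92] J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.

[Mat95a] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*, 50:203–208, 1995.

[Mat95b] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13:593–601, 1995.

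[MV17] N. H. Mustafa and K. R. Varadarajan. Epsilon-approximations and epsilon-nets. In *Handbook of Discrete and Computational Geometry*, 3rd edition, chapter 47. CRC Press, 2017.

[MWW93] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13:455–466, 1993.

[Sim15] H. U. Simon. An almost optimal PAC algorithm. In *Proc. 28. Conference on Learning Theory*, pages 1552–1563, 2015.

[Spe72] J. Spencer. Turán's theorem for $k$-graphs. *Discrete Mathematics*, 2:183–186, 1972.

[ST25] S. Srivastava and M. Tulsiani. List decoding expander-based codes up to capacity in near-linear time. arXiv:2504.20333, 2025.

[Tao06] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1:8–28, 2006.
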